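# Worst-Case Convergence Rates of Independent Posterior Sampling in Two-Agent Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study two agents in a general-sum Markov game with discount factor $\gamma$. Each agent computes its policy from its own posterior sample of the dynamics, which has error $\epsilon$. The agents may share a random seed and use any rule for selecting policies. The loss is the Nash gap of their joint play from the initial distribution.

For Markov policies and fixed action sets, the best rate that holds uniformly over finite games is
$$\exp\{-\Theta(\sqrt{\log(1/\gamma)\log(1/\epsilon)})\},$$
which is slower than every power of $\epsilon$. For stationary policies, no uniform rate is faster than $1/\log(1/\epsilon)$. Both lower bounds hold in turn-based games with two actions and $\mathrm{poly}(1/\epsilon)$ states, and they also hold for agents who learn from separate data sets. For history-dependent policies, the best rate is $\sqrt\epsilon$ up to logarithmic factors, over games with $\mathrm{poly}(1/\epsilon)$ states and $O(\log(1/\epsilon))$ actions.

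## 1 Introduction

A Markov game models several decision makers who jointly control a stochastic system (Shapley 1953). When the dynamics are unknown, each agent can draw a model from the posterior and play its part of an equilibrium of that model. Li and Laber (2019) derive posterior convergence rates for the dynamics and transfer them to value functions. Their Corollary 4.1 asserts the same transfer for agents who draw their models separately, with no condition on the strategic structure when there are two agents.

Later work covers shared models and zero-sum games. Subramanian, Sinha and Mahajan (2023) show that an equilibrium of a shared model with error $\epsilon$ is an $O(\epsilon)$-equilibrium of the true game. They single out the case of separate samples and leave it open. Yueh et al. (2026) and Abe, Ariu and Wang (2026) analyze posterior sampling in zero-sum games, where equilibrium policies are interchangeable. In a general-sum game, however, each agent must predict the policy that the other has computed.

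In this paper, we determine how much of the posterior rate survives this requirement. The table gives the worst-case Nash gap of the best rule as $\epsilon\to0$, over games with $\mathrm{poly}(1/\epsilon)$ states. Here $\ell=\log(1/\gamma)$.

| Policies | Actions per agent | Lower bound | Upper bound |
|---|---|---|---|
| Stationary | 2 | $c/\log(1/\epsilon)$ | open |
| Markov | 2 | $\exp\{-7\sqrt{\ell\log(1/\epsilon)}\}$ | $C\exp\{-\sqrt{\ell\log(1/\epsilon)}\}$ |
| History-dependent | $O(\log(1/\epsilon))$ | $\sqrt\epsilon/\mathrm{polylog}(1/\epsilon)$ | $\sqrt\epsilon\,\mathrm{polylog}(1/\epsilon)$ |

The problem is related to zero-shot coordination (Hu et al. 2020) and replicable learning (Impagliazzo et al. 2022). The closest lower bounds are those for replicable reinforcement learning (Karbasi et al. 2023; Hopkins et al. 2025). They are polynomial in the inverse accuracy, and they require two runs to return identical policies. An approximate equilibrium tolerates disagreement on a small fraction of the states, so those bounds do not apply here. We show that strategic interaction amplifies small disagreements. We also show that agents who use the history of play need to agree only along the realized path.

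Several ingredients come from earlier work. Daskalakis, Golowich and Zhang (2023) use states of turn-based games as gates to prove computational hardness. The sensitivity of deep random networks is studied by Poole et al. (2016) and Jonasson, Steif and Zeitouni (2023). Chains of nearby private signals appear in Rubinstein (1989), and Huang and Sellke (2025) use positive correlation along a reversible chain against stable algorithms. Our algorithms use random rounding as in replicable learning, the promised values of Abreu, Pearce and Stacchetti (1990), and the selection rule of Calinescu, Karloff and Rabani (2005).

Section 2 gives the model and the main lower bounds. Section 3 gives an algorithm with Markov policies, and Section 4 treats history-dependent policies. Section 5 explains the choice of loss with a toy example, and Section 6 discusses limitations. All proofs are in the Appendix.

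## 2 Lower Bounds on Convergence Rates in Markov Games

We consider a finite game $(\mathcal S,\mathcal A_1,\mathcal A_2,r_1,r_2,p_\theta)$ with true parameter $\theta_0$. The rewards $r_k\in[-1,1]$, the discount factor $\gamma\in(0,1)$ and the initial distribution are known. Write $\mathcal A=\mathcal A_1\times\mathcal A_2$, $B=1/(1-\gamma)$ and $\ell=\log(1/\gamma)$. The symbols $c,C$ denote positive constants that depend only on $\gamma$ and may change between occurrences.

A policy may depend on all past states and joint actions. It is *Markov* if it depends only on the time and the current state, and *stationary* if it depends only on the current state. Let $V_{k\theta}(\pi)$ be the expected discounted reward of agent $k$ under the profile $\pi=(\pi_1,\pi_2)$. Define the Nash gap and a distance between dynamics by
$$
G_\theta(\pi)=\sum_{k=1}^2\Big[\sup_{\pi_k'}V_{k\theta}(\pi_k',\pi_{-k})-V_{k\theta}(\pi)\Big],\qquad
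d(\theta,\theta')=\max_{s,a}\|p_\theta(\cdot|s,a)-p_{\theta'}(\cdot|s,a)\|_1 .
$$
Coupling the transitions step by step gives, for every $\pi$,
$$
|V_{k\theta}(\pi)-V_{k\theta'}(\pi)|\le B^2d(\theta,\theta'),\qquad |G_\theta(\pi)-G_{\theta'}(\pi)|\le4B^2d(\theta,\theta').\tag{1}
$$

**Definition 2.1.** A *solver* is a pair of measurable maps $\Phi_1,\Phi_2$. Agent $k$ holds an estimate $\hat\theta_k$ and plays $\hat\pi_k=\Phi_k(\hat\theta_k,\omega)$, where $\omega$ is a shared seed independent of $(\theta_0,\hat\theta_1,\hat\theta_2)$. A solver is Markov, or stationary, if all its outputs are.

A solver may be tailored to the game, the prior and the sample size. It has unlimited computing power and need not return an equilibrium of its input. The lower bounds use the following statistical model.

**Assumption 2.1.** The parameter $\theta_0$ has the uniform prior on $[-1,1]^N$. Each unknown transition is decided by a toss of one of $N$ coins, where coin $i$ has outcomes $\pm1$ and mean $\theta_{0,i}$. A data set consists of $n$ independent tosses of every coin. One of the following holds:

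(a) $\hat\theta_1,\hat\theta_2$ are independent draws from the posterior given one data set;

(b) each agent has its own data set, independent of the other given $\theta_0$, and $\hat\theta_k$ is its vector of sample means.

Scheme (a) is the sampling rule of Li and Laber; the solver sees its draw but not the data. In scheme (b) the means are sufficient, and the seed can regenerate the order of the tosses. Solvers then include every method that learns separately from the two data sets.

A posterior draw and $\theta_0$ have the same joint law with the data. Hoeffding's inequality therefore gives, in both schemes,
$$
\mathbb E\,d(\hat\theta_k,\theta_0)\le\mathbb E\|\hat\theta_k-\theta_0\|_\infty\le\sqrt{8\log(2N)/n}.\tag{2}
$$

We first construct a linear map that amplifies disagreements in sign. For an integer $b\ge2$, put
$$m=6400b^2,\qquad \eta=\frac1{2m},\qquad \tau=\frac{\eta}{16m}.$$
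Let $\Delta(v,v')$ be the fraction of coordinates at which $v$ and $v'$ have different signs, with $\operatorname{sgn}0=1$. This is a semi-distance. Call $v$ *firm* if $\|v\|_\infty\le2$ and $|v_i|\ge1/2$ for all but a fraction $\eta$ of the coordinates.

**Lemma 2.1.** There is an absolute constant $C_1$ with the following property. For every $N$ there is a matrix $W$ with $N$ columns and at most $C_1b^6N$ rows, each of $\ell_1$-norm at most 1, such that for all firm $v,v'$:

(i) $|(Wv)_j|\ge\tau$ for all but a fraction $\eta/2$ of the rows;

(ii) if $\Delta(v,v')\ge4\eta$, then $\Delta(Wv,Wv')\ge8b\eta$.

**Definition 2.2 (layered game).** Let $N_0=N$ and $\beta=(1-\gamma)/6$. For $h=1,\dots,H$, let $W_h$ be an $N_h\times N_{h-1}$ matrix from Lemma 2.1. Layer $h\in\{0,\dots,H\}$ consists of decision states $(h,1),\dots,(h,N_h)$ and a reference state $(h,0)$. Agent 1 moves in even layers and agent 2 in odd layers.

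1. At a decision state the mover chooses $a\in\{-1,1\}$. The mover receives 0 and the other agent receives $a$. A reference state has no choice and no reward.
2. From $(h,i)$ with $h\ge1$, the next state is $(h-1,j)$, for $j\ge1$, with probability
$$\frac{1-\beta}{N_{h-1}}+\beta\,(aW_{h,ij})_+ ,$$
where the second term is omitted if $i=0$. The remaining probability goes to $(h-1,0)$.
3. At $(0,i)$ with $i\ge1$, coin $i$ is tossed. The next state pays agent 1 the reward $1$ if the outcome equals $a$, and $-1$ otherwise. It pays agent 2 nothing. This state and $(0,0)$ lead to an absorbing state with zero rewards.

The *top start* is uniform on the decision states of layer $H$. The *spread start* picks a uniform layer and then a uniform decision state in it.

The game is turn-based, and backward induction solves it for any given $\theta$. Call $\theta$ *regular* if $|\theta_i|\ge\tau$ for all but a fraction $\eta/2$ of the coordinates.

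**Lemma 2.2.** Let $H\ge1$. Consider either Markov profiles with the top start and $w=\gamma^H/2$, or stationary profiles with the spread start and $w=1/(H+1)$. Put $L=w\gamma\beta\tau\eta/24$ and let $J\le b^{H-1}$. Suppose that $\theta^1,\dots,\theta^J$ are regular, that $G_{\theta^j}(\pi^j)\le L$ for all $j$, and that any two consecutive profiles $\pi^j,\pi^{j+1}$ share the policy of one agent. Then $\Delta(\theta^1,\theta^J)<6\eta$.

Thus a sequence of approximate equilibria that changes one agent's policy at a time needs exponentially many steps in $H$ to follow a change in $\theta$. A successful solver would produce such a sequence with fewer than $2n$ steps. This leads to the main theorem.

**Theorem 2.1.** Fix $\gamma$ and either scheme of Assumption 2.1. There is an absolute constant $C_0$ such that, for all large $n$, there are two layered games with $N=n^2$ coins and at most $n^{C_0}$ states for which the following hold.

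(i) In the first game, every Markov solver satisfies
$$P\big(G_{\theta_0}(\hat\pi)\ge c\exp\{-\sqrt{24\,\ell\log n}\}\big)\ge1-o(1).$$

(ii) In the second game, every stationary solver satisfies
$$P\big(G_{\theta_0}(\hat\pi)\ge c/\log n\big)\ge1-o(1).$$

The probability is over the prior, the estimates and the seed. The $o(1)$ terms are uniform over solvers.

By (1) and (2), agents who shared one estimate could obtain an expected gap $O(\sqrt{\log n/n})$ in these games. With separate estimates and Markov policies, a guarantee of gap $\alpha$ over this family requires
$$n\ge\exp\Big\{(1-o(1))\frac{\log^2(1/\alpha)}{24\ell}\Big\}$$
observations per coin, which is superpolynomial in $1/\alpha$.

The games in Theorem 2.1 vary with $n$. With an infinite-dimensional parameter, a single game shows the same behavior along a subsequence.

**Corollary 2.1.** For each $\gamma$ there are integers $n_j\to\infty$ and one turn-based game with two actions, countably many states and countably many coins with the following property. Give the coins independent uniform priors. At stage $j$, observe $n_j$ tosses of each of the first $n_1^2+\dots+n_j^2$ coins, and draw $\hat\theta_1,\hat\theta_2$ independently from the posterior. Then
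$$\mathbb E\sup_{\pi,k,k'}|V_{k\hat\theta_{k'}}(\pi)-V_{k\theta_0}(\pi)|\le C\sqrt{\log n_j/n_j},$$
while every sequence of Markov solvers has $G_{\theta_0}(\hat\pi)\ge\exp\{-5\sqrt{\ell\log n_j}\}$ with probability tending to one.

## 3 Rounded Backward Induction

The upper bounds need only an error bound on the estimates.

**Assumption 3.1.** $\mathbb E\,d(\hat\theta_k,\theta_0)\le\epsilon$ for $k=1,2$, where $\epsilon\in(0,1/2]$ is known.

In both of our algorithms, each agent computes a whole profile from its estimate and plays its own component. The next lemma shows that the two computed profiles need to agree only on the path of play.

**Lemma 3.1.** Let $\kappa$ be the probability, when $\pi$ is played under $\theta$, of reaching a history at which the profiles $\pi$ and $\pi'$ differ. Then
$$G_{\theta_0}(\pi_1,\pi_2')\le G_\theta(\pi)+G_{\theta'}(\pi')+C\{\kappa+d(\theta,\theta_0)+d(\theta',\theta_0)\}.$$

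**Algorithm 1: Rounded backward induction**

The inputs are $\theta$, a horizon $H$, a width $\delta\le1$ and shared independent shifts $\xi_t\sim U[0,\delta)$.

1. Set $U_{k,H}=0$ for $k=1,2$.
2. For $t=H-1,\dots,0$ and every state $s$:
   - compute $Q_{k,t}(s,a)=r_k(s,a)+\gamma\sum_{s'}p_\theta(s'|s,a)U_{k,t+1}(s')$;
   - round every entry down to the grid $\xi_t+\delta\mathbb Z$;
   - at $(t,s)$, play a Nash equilibrium of the rounded bimatrix game, chosen by a fixed rule from its integer grid coordinates;
   - let $U_{k,t}(s)$ be the payoffs of this equilibrium in the rounded game.
3. From time $H$ on, play a fixed joint action.

**Theorem 3.1.** Under Assumption 3.1, Algorithm 1 with suitable $H$ and $\delta$ is a Markov solver such that, in every finite two-agent game,
$$\mathbb E\,G_{\theta_0}(\hat\pi)\le C|\mathcal A|\exp\{-\sqrt{\ell\log(1/\epsilon)}\}.$$

The bound does not depend on $|\mathcal S|$. To compare it with Theorem 2.1, take the least $n$ for which the right side of (2), with $N=n^2$, is at most $\epsilon$. Then $\log n=(2+o(1))\log(1/\epsilon)$. Since $\sqrt{48}<7$, we obtain the first two rows of the table. For Markov policies, the dependence of the exponent on both $\epsilon$ and $\gamma$ is therefore sharp up to an absolute factor.

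## 4 Convergence Rates for History-Dependent Policies

In Algorithm 1, a disagreement at a late time perturbs the calculations for all earlier times. History-dependent policies can avoid this. The backward pass will compute only quantities that are Lipschitz in $\theta$, and all selections will be made in a forward pass.

Let $F$ be a function on a finite set $Y$. Draw $\xi\sim U[0,\delta]$ and an independent uniform ordering of $Y$. Define $\mathrm{Sel}(F)$ as the first $y$ with $F(y)\le\min F+\xi$.

**Lemma 4.1.** If $\|F-F'\|_\infty\le e$ and the two selections use the same randomness, then
$$P(\mathrm{Sel}(F)\ne\mathrm{Sel}(F'))\le4e(1+\log|Y|)/\delta.$$

Truncate the game after $H=\lceil\log(1/\epsilon)/\ell\rceil$ periods, and pad $\mathcal S$ with unreachable states until its size is a power of two. Represent the game as a tree. In each period, chance reveals the state one bit at a time, and then the agents act and the joint action is revealed. The tree has depth $D=H(1+\lceil\log_2|\mathcal S|\rceil)$.

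At a node $z$, let $r_k(z,a)$ be the discounted reward and $q_\theta(\cdot|z,a)$ the law of the child. At chance nodes the rewards are zero and the actions are ignored. A bit conditioned on a null event is taken to be uniform.

Let $\mathcal U$ be a minimal $\epsilon$-net of $[-B,B]^2$, whose elements we call *promises*. Let $\mathcal X$ be a minimal $\epsilon$-net, in $\ell_1$, of the pairs of mixed actions. A *plan* $y$ at $z$ consists of some $x\in\mathcal X$ and a promise $u_{z'}$ for every child $z'$. Given a plan, put
$$Q_k(a)=r_k(z,a)+\sum_{z'}q_\theta(z'|z,a)u_{z',k},$$
and extend $Q_k$ to mixed actions by expectation. Define the error of the plan for a promise $u$ by
$$
F_\theta(z,u,y)=\max_k\max\Big\{\max_{a_k}Q_k(a_k,x_{-k})-u_k,\;u_k-Q_k(x)\Big\}+\max_a\sum_{z'}q_\theta(z'|z,a)f_\theta(z',u_{z'}).\tag{3}
$$
Here $f_\theta(z,u)=\|u\|_\infty$ at leaves, and $f_\theta(z,u)=\min_yF_\theta(z,u,y)$ at other nodes.

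**Algorithm 2: Selection with promises**

1. Compute $F_\theta$ and $f_\theta$ from the leaves to the root $z_0$.
2. Give $z_0$ the promise $\mathrm{Sel}(f_\theta(z_0,\cdot))$.
3. At a node $z$ with promise $u$, choose the plan $\mathrm{Sel}(F_\theta(z,u,\cdot))$. Play its mixed actions and pass its promises to the children.
4. From time $H$ on, play a fixed joint action.

Step 2 and the different nodes in step 3 use independent parts of the shared seed.

**Theorem 4.1.** Under Assumption 3.1, Algorithm 2 with suitable $\delta$ satisfies, in every finite two-agent game,
$$\mathbb E\,G_{\theta_0}(\hat\pi)\le C\sqrt{|\mathcal A|\epsilon}\;\log^2(1/\epsilon)\,\log^{3/2}(2|\mathcal S|).$$

In the games of Theorem 2.1 this is $n^{-1/4}\mathrm{polylog}(n)$. So memory restores a polynomial rate on the same instances. The exponent cannot be improved when logarithmically many actions are allowed.

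**Theorem 4.2.** Fix $\gamma$ and either scheme of Assumption 2.1, with $N=1$. For all large $n$, there is a game with four states and $O(\log n)$ actions per agent in which every solver satisfies
$$\mathbb E\,G_{\theta_0}(\hat\pi)\ge c\,n^{-1/4}(\log n)^{-3}.$$

Here $\epsilon=O(n^{-1/2})$ by (2), so Theorems 4.1 and 4.2 give the last row of the table.

## 5 Toy Example

Corollary 4.1 of Li and Laber measures the distance between the realized values and the values of one equilibrium of the true game. That criterion needs a further hypothesis.

Take the layered game with $N=1$ and $H=0$, observed for $n$ episodes. Agent 1 guesses the coin, and agent 2 receives the guess as its reward. For $\theta\ne0$, every equilibrium has $a=\operatorname{sgn}\theta$. Let $\theta_0=0$. The posterior contracts at rate $n^{-1/2}$, their Assumption 2.3 holds for small $\gamma$, and their Assumption 4.1 is automatic for two agents.

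By symmetry, however, $\hat\theta_1$ has each sign with probability $1/2$. The value of agent 2 is therefore $1$ or $-1$ with equal probability for every $n$, and it does not converge to any equilibrium value. The Nash gap in this example is zero, because agent 1 is indifferent. We use the Nash gap so that the lower bounds reflect profitable deviations and cannot be explained by ties of this kind.

## 6 Discussion

In this paper, we compared three classes of policies for two agents who plan from separate estimates. In the worst case over finite games, a polynomial posterior rate gives only a subpolynomial Nash gap for Markov policies and at best a logarithmic one for stationary policies. History-dependent policies retain the square root of the posterior rate, up to the size factors in Theorem 4.1.

The lower bounds use a fixed sampling design. Except in Corollary 2.1, the games grow with $n$, so they do not exclude faster rates with game-dependent constants. We also do not impose the condition of Li and Laber that $\gamma$ be small relative to the transition and policy densities.

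Several questions remain open. We do not know the exact constant in the Markov exponent, or whether any stationary solver has a uniform rate that tends to zero. Theorem 4.2 does not settle the exponent for a fixed number of actions. Finally, Lemma 3.1 uses the fact that a deviating agent faces only one other agent, so Theorem 4.1 does not extend directly to three agents.

## Appendix

### A.1 Properties of the estimates

**Lemma A.1.** Under Assumption 2.1:

(i) the triples $(\hat\theta_{1,i},\theta_{0,i},\hat\theta_{2,i})$ are i.i.d. over $i$, and their law is symmetric in the agents;

(ii) $\mathbb E[\hat\theta_{2,i}\mid\hat\theta_{1,i}]=\frac n{n+2}\hat\theta_{1,i}$ and $\mathbb E|\hat\theta_{1,i}|\ge1/2$;

(iii) for $N=1$ and large $n$, the law of $(\hat\theta_1,\hat\theta_2)$ has density at least $c\sqrt n$ with respect to the product of its marginals on the set $\{|z_1|,|z_2|\le1/2,\ |z_1-z_2|\le2n^{-1/2}\}$.

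*Proof.* Part (i) is immediate.

For (ii), the posterior mean of a coin with sample mean $\bar X$ is $\frac n{n+2}\bar X$. This gives the identity in scheme (b). In scheme (a), we also use $\mathbb E[\bar X\mid\hat\theta_{1,i}]=\hat\theta_{1,i}$. The bound on $\mathbb E|\hat\theta_{1,i}|$ is an equality in (a) and follows from Jensen's inequality in (b).

For (iii), let $f(y|z)$ be the probability of $y$ positive tosses when the mean is $z$. Under the prior, $y$ is uniform on $\{0,\dots,n\}$. Stirling's formula gives $f(y|z)\ge cn^{-1/2}$ when $|z|\le3/4$ and $|2y/n-1-z|\le3n^{-1/2}$. The densities in the two schemes are
$$(n+1)\sum_yf(y|z_1)f(y|z_2)\qquad\text{and}\qquad\frac{(n+1)^2}2\int_{-1}^1f(y_1|z)f(y_2|z)\,dz,$$
where $z_k=2y_k/n-1$ in the second. The sum has at least $c\sqrt n$ terms of size at least $c/n$. The integrand is at least $c/n$ on an interval of length $n^{-1/2}$. ∎

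### A.2 Proof of Lemma 2.1

Draw $I_1,\dots,I_m$ uniformly from $\{1,\dots,N\}$ and $\sigma$ uniformly from the unit sphere of $\mathbb R^m$, all independently. The random row $g=m^{-1/2}\sum_l\sigma_le_{I_l}$ has $\|g\|_1\le1$. For firm $v,v'$, put $z=(v_{I_l})_l$ and $z'=(v'_{I_l})_l$. Then $\langle g,v\rangle=m^{-1/2}\langle\sigma,z\rangle$.

With probability at least $1-\eta^m$ we have $\|z\|_2\ge1/2$. The density of $\sigma_1$ is at most $\sqrt m/2$. Hence
$$P(|\langle g,v\rangle|<\tau)\le\eta^m+2m\tau\le\eta/4.\tag{4}$$

Suppose $\Delta(v,v')\ge4\eta$. On a fraction at least $2\eta=1/m$ of the coordinates, $v$ and $v'$ have opposite signs and both have magnitude at least $1/2$. With probability at least $1/2$, one of these coordinates is sampled. Since $\|z\|_2,\|z'\|_2\le2\sqrt m$, the normalized vectors then differ by at least $1/(2\sqrt m)$ in that coordinate. Their angle is at least as large. A uniform hyperplane separates two vectors with probability equal to their angle divided by $\pi$, so
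$$P(\operatorname{sgn}\langle g,v\rangle\ne\operatorname{sgn}\langle g,v'\rangle)\ge\frac1{4\pi\sqrt m}\ge12b\eta.\tag{5}$$

The events in (4) and (5) are Boolean combinations of two half-spaces in $g\in\mathbb R^N$. As $v,v'$ vary, they form a class of VC dimension $O(N)$. We use the following consequence of the uniform convergence theorem of Vapnik and Chervonenkis (1971). For a class of dimension $V$, some multiset of $O(V\alpha^{-2}\log(2/\alpha))$ sample points reproduces all its probabilities within $\alpha$. Take $\alpha=\eta/4$ and use these points as the rows of $W$. There are $O(N\eta^{-3})=O(b^6N)$ rows, and (i) and (ii) follow from (4) and (5). ∎

### A.3 Proof of Lemma 2.2

*Step 1: one profile.* Let $\theta$ be regular and $G_\theta(\pi)\le L$. With the top start, layer $h$ is visited only at time $H-h$. So in both cases of the lemma, each decision state has a well-defined mean action $x_h(i)\in[-1,1]$, and each state has well-defined continuation values.

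Let $v_h(i)$ be the value at $(h,i)$ minus the value at $(h,0)$, for the agent who does not move in layer $h$. The transition laws from these two states differ by at most $\beta$ in total variation. Therefore
$$|v_h(i)-x_h(i)|\le2\beta B=1/3.\tag{6}$$
Let $\alpha_h(i)$ be the mover's value of action $1$ minus its value of action $-1$. By Definition 2.2,
$$\alpha_0=2\gamma\theta,\qquad\alpha_h=\gamma\beta\,W_hv_{h-1}\quad(h\ge1).$$

Every decision state in layer $h$ has discounted visiting probability at least $w/N_h$. Let the mover switch to $\operatorname{sgn}\alpha_h(i)$ in layer $h$ only. Each layer is visited at most once, so this changes neither the arrival probabilities nor the later values. The gain is at most $L$, which gives
$$\frac1{N_h}\sum_i\frac{|\alpha_h(i)|}2\big(1-x_h(i)\operatorname{sgn}\alpha_h(i)\big)\le\frac Lw=\frac{\gamma\beta\tau\eta}{24}.\tag{7}$$

We show by induction on $h$ that
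$$v_h\text{ is firm},\qquad\Delta(v_h,\alpha_h)\le\eta,\qquad\Delta(v_h,x_h)\le\eta.\tag{8}$$
We have $|\alpha_h(i)|\ge\gamma\beta\tau$ outside a fraction $\eta/2$ of the coordinates. This follows from regularity if $h=0$, and from Lemma 2.1(i) and the induction hypothesis otherwise. By (7), at most a further fraction $\eta/2$ have $x_h(i)\operatorname{sgn}\alpha_h(i)<5/6$. At all remaining coordinates, (6) gives $v_h(i)\operatorname{sgn}\alpha_h(i)\ge1/2$. Also $\|v_h\|_\infty\le4/3$. This proves (8).

*Step 2: two profiles.* Take two profiles as in Step 1, possibly for different parameters. If $\Delta(v_{h-1},v'_{h-1})\ge4\eta$, then Lemma 2.1(ii) and (8) give $\Delta(v_h,v_h')\ge8b\eta-2\eta\ge4b\eta$. Equivalently,
$$\Delta(v_h,v_h')<4b\eta\quad\Longrightarrow\quad\Delta(v_{h-1},v'_{h-1})<4\eta.\tag{9}$$

*Step 3: the sequence.* We claim that, for $0\le j\le H-1$, two profiles whose indices differ by at most $b^j$ satisfy $\Delta(v_{H-1-j},v'_{H-1-j})<4\eta$.

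Consecutive profiles share $x_H$ or $x_{H-1}$. By (8), their vectors $v$ are within $2\eta$ in that layer. Applying (9) if the layer is $H$ gives the claim for $j=0$. To pass from $j$ to $j+1$, split the range of indices into at most $b$ pieces of length at most $b^j$. The triangle inequality gives a distance below $4b\eta$ in layer $H-1-j$, and (9) applies.

For $j=H-1$, the first and last profiles satisfy $\Delta(v_0,v_0')<4\eta$. By (8), $\Delta(\theta^1,\theta^J)<6\eta$. ∎

### A.4 Proofs of Theorem 2.1 and Corollary 2.1

Let $J$ be the power of two in $[n,2n)$, and let $H=1+\lceil\log_bJ\rceil\le3+\log_bn$.

For (i), use the top start and $b=\lceil\exp\sqrt{\ell\log n/6}\,\rceil$. Then $\gamma^H$ and $b^{-6}$ are both at least $c\exp\{-\sqrt{6\ell\log n}\}$. Since $\tau\eta$ is a constant multiple of $b^{-6}$, we get $L\ge c\exp\{-\sqrt{24\ell\log n}\}$. For (ii), use the spread start and $b=2$, so that $L\ge c/\log n$.

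In both cases $b^H\le2nb^2$ and $b=n^{o(1)}$. The number of states is $O(Hn^2(C_1b^6)^H)$, which is at most $n^{C_0}$ for large $n$. It remains to show that $P(G_{\theta_0}(\hat\pi)\le L)\to0$.

*A reversible chain.* Fix the seed $\omega$. Let $Z^0$ have the law of $\hat\theta_1$. Given the past, draw $(\theta^j,Z^j)$ from the conditional law of $(\theta_0,\hat\theta_2)$ given $\hat\theta_1=Z^{j-1}$. By Lemma A.1(i), this chain is stationary and reversible, and its coordinates are independent.

Give the even-indexed $Z^j$ to agent 1 and the odd-indexed ones to agent 2. Let $\pi^j$ be the profile that the solver produces from $Z^{j-1}$ and $Z^j$. Say that step $j$ *succeeds* if
$$\theta^j\text{ is regular},\qquad G_{\theta^j}(\pi^j)\le L,\qquad \Delta(\theta^j,Z^{j-1})\le\tfrac1{40},\qquad\Delta(\theta^j,Z^j)\le\tfrac1{40}.$$
Let $p_t$ be the probability that the first $t$ steps succeed.

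The reflection $j\mapsto2t-j$ preserves both parity and the law of the chain. Given $Z^t$, success of the first $t$ steps and success of the next $t$ steps are therefore independent and equally likely. Jensen's inequality gives $p_{2t}\ge p_t^2$, and hence $p_J\ge p_1^J$.

*The endpoints.* If all $J$ steps succeed, Lemma 2.2 gives
$$\Delta(Z^0,Z^J)\le6\eta+\tfrac1{20}\le\tfrac1{15}.$$
On the other hand, Lemma A.1(ii) gives, for each coordinate $i$,
$$
2P(\operatorname{sgn}Z_i^0\ne\operatorname{sgn}Z_i^J)\ge\mathbb E\big[|Z_i^J|-Z_i^J\operatorname{sgn}Z_i^0\big]
=\Big(1-\big(\tfrac n{n+2}\big)^J\Big)\mathbb E|Z_i^0|\ge\tfrac13 .
$$
By Hoeffding's inequality, $p_J\le\exp\{-2N(1/6-1/15)^2\}=e^{-N/50}$. Since $N=n^2$ and $J<2n$, we get $p_1\le e^{-n/100}$.

*The other conditions.* The parameter $\theta_0$ fails to be regular with probability at most $e^{-N\eta^2/8}$, which tends to zero. Also $\mathbb E\Delta(\theta_0,\hat\theta_k)\to0$, by (2) and the continuity of the prior. Neither bound involves the solver or the seed. Hence $P(G_{\theta_0}(\hat\pi)\le L\mid\omega)\le p_1+o(1)=o(1)$ uniformly. This proves Theorem 2.1. ∎

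For the corollary, take $n_1$ large and $n_{j+1}\ge e^{n_j}$. Form the disjoint union of the games of Theorem 2.1(i) for $n_1,n_2,\dots$. Start in component $j\ge2$ with probability $w_j=1/n_{j-1}$, and in component 1 otherwise. Values and Nash gaps are then weighted averages over the components.

Since $\sum_{i>j}w_i\le2/n_j$, the first assertion follows from (1) and (2). At stage $j$, the coordinates of the estimates outside component $j$ are independent of its parameter and estimates, so they can be absorbed into the seed. Theorem 2.1(i) gives a gap of at least $cw_j\exp\{-\sqrt{24\ell\log n_j}\}$ with probability tending to one. Finally, $w_j\ge1/\log n_j$ and $\sqrt{24}<5$. ∎

### A.5 Proofs of Lemma 3.1 and Theorem 3.1

Under $\theta$, couple the profiles $\pi$, $\pi'$ and $(\pi_1,\pi_2')$ until the first history at which $\pi$ and $\pi'$ differ. Their values are within $2B\kappa$ of each other. The best-response value of agent 1 against $\pi_2'$ is at most $V_{1\theta}(\pi')+G_\theta(\pi')$. That of agent 2 against $\pi_1$ is at most $V_{2\theta}(\pi)+G_\theta(\pi)$. Hence
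$$G_\theta(\pi_1,\pi_2')\le G_\theta(\pi)+G_\theta(\pi')+4B\kappa,$$
and Lemma 3.1 follows from (1). ∎

Let $\pi^\theta$ be the output of Algorithm 1. Backward induction gives $|U_{k,t}|\le2B$. It also shows that, in the game truncated at time $H$, the value of $\pi^\theta$ is at least $U_{k,t}$ and the best-response value is at most $U_{k,t}+B\delta$. Thus
$$G_\theta(\pi^\theta)\le2B\delta+4B\gamma^H.$$

Run the algorithm on $\theta$ and $\theta'$ with the same shifts, and write $d=d(\theta,\theta')$. Let $\kappa_t$ be the maximum over $s$ of the probability that the two rounded games at $(t,s)$ differ, with $\kappa_H=0$. Two numbers at distance $u$ are rounded differently with probability at most $u/\delta$. The shift $\xi_t$ is independent of the entries being rounded, so
$$\kappa_t\le\frac{2|\mathcal A|}\delta\,(2Bd+4B\kappa_{t+1}).$$
It follows that $\kappa_t\le R^{H-t}d$, where $R=12B|\mathcal A|/\delta$.

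Under any profile, the probability of a state at time $t$ is at most $|\mathcal A|^t$ times its probability under uniform play. The latter does not depend on the shifts. So the quantity $\kappa$ of Lemma 3.1 satisfies
$$\mathbb E\kappa\le\sum_{t<H}|\mathcal A|^t\kappa_t\le HR^Hd.$$
Take $\delta=\gamma^H$, apply Lemma 3.1 and average over the estimates. Using $H\le2^H$, we obtain
$$\mathbb E\,G_{\theta_0}(\hat\pi)\le C\gamma^H+C(24B|\mathcal A|)^H\gamma^{-H^2}\epsilon .$$

Put $u=\sqrt{\log(1/\epsilon)/\ell}$, $a_0=1+\log(24B|\mathcal A|)/\ell$ and $H=\lfloor u-a_0\rfloor$. If $H<1$, the theorem follows from $G\le4B$ by enlarging $C$. Otherwise $\epsilon=\gamma^{u^2}$ and $u^2-H^2\ge a_0H$, so the second term is at most $C\gamma^H$. Finally, $\gamma^H\le24B|\mathcal A|\gamma^{-2}e^{-\ell u}$. ∎

### A.6 Proofs of Lemma 4.1 and Theorem 4.1

For the lemma we may assume $2e\le\delta$. Let $Y_u=\{y:F(y)\le\min F+u\}$. For $\xi\ge2e$, both candidate sets contain $Y_{\xi-2e}$ and are contained in $Y_{\xi+2e}$. The selections agree if the first element of the larger set lies in the smaller one. They therefore differ with conditional probability at most
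$$1-\frac{|Y_{\xi-2e}|}{|Y_{\xi+2e}|}\le\log|Y_{\xi+2e}|-\log|Y_{\xi-2e}|.$$
The integral of the right side over $[2e,\delta]$ telescopes and is at most $4e\log|Y|$. Divide by $\delta$ and add $P(\xi<2e)=2e/\delta$. ∎

For the theorem, let $\Lambda=C|\mathcal A|\log(1/\epsilon)$ bound $1+\log|Y|$ for every selection in Algorithm 2. We prove the bound $C\sqrt{D^3\Lambda\epsilon}$, which implies the statement. We may assume $D\epsilon\le1$.

*Step 1: accuracy.* Take a subgame-perfect equilibrium of the tree under $\theta$, with values $u^*(z)$. Rounding its actions and values to the nets gives, by induction,
$$0\le f_\theta(z,u)\le\|u-u^*(z)\|_\infty+CD\epsilon.$$
In particular $f_\theta\le C$, and the selected root promise has error at most $CD\epsilon+\delta$.

Let $z$ have height $j$ and promise $u$. Under the output $\pi^\theta$, both the value and the best-response value of agent $k$ at $z$ lie within $f_\theta(z,u)+j\delta$ of $u_k$. This follows by induction from (3), because the selected plan has $F_\theta\le f_\theta+\delta$. Including the truncation error, we get
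$$G_\theta(\pi^\theta)\le CD(\epsilon+\delta).\tag{10}$$

*Step 2: dependence on the dynamics.* Fix $\theta,\theta'$ and write $d=d(\theta,\theta')$. Let
$$\chi(z)=\|q_\theta(\cdot|z,a)-q_{\theta'}(\cdot|z,a)\|_1,$$
which does not depend on $a$ and vanishes at decision nodes. Consider the bits of one transition, with laws $p,p'$ and conditional laws $q,q'$. For a prefix $z$ and its child $z'$,
$$p(z)|q(z'|z)-q'(z'|z)|\le|p(z')-p'(z')|+q'(z'|z)|p(z)-p'(z)|.$$
Sum this over all prefixes of one length and their children. It shows that, under $\theta$ and any policies, the node $z_j$ at depth $j$ satisfies $\mathbb E\chi(z_j)\le2d$.

Put $e(z)=\max_{u,y}|F_\theta(z,u,y)-F_{\theta'}(z,u,y)|$, with $e=0$ at leaves. Promises and errors are bounded, so (3) gives
$$e(z)\le C\chi(z)+\max_a\sum_{z'}q_\theta(z'|z,a)e(z').$$
Thus $e(z)$ is at most $C$ times the largest expected sum of $\chi$ that the agents can jointly collect from $z$. Follow any given policies to depth $j$, and the maximizing policies afterwards. This gives $\mathbb Ee(z_j)\le CDd$.

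*Step 3: agreement on the path.* Play $\pi^\theta$ under $\theta$. If the runs for $\theta$ and $\theta'$ have made the same selections before $z_j$, they hold the same promise there. The seed at $z_j$ is independent of the earlier selections and of the path to $z_j$. By Lemma 4.1, the first disagreement occurs at depth $j$ with probability at most
$$4\Lambda\,\mathbb Ee(z_j)/\delta\le CD\Lambda d/\delta.$$
The same bound holds for the root promise. Hence $\mathbb E\kappa\le CD^2\Lambda d/\delta$.

Lemma 3.1 and (10) now give
$$\mathbb E\,G_{\theta_0}(\hat\pi)\le C(D\epsilon+D\delta+D^2\Lambda\epsilon/\delta).$$
Take $\delta=\sqrt{D\Lambda\epsilon}$. ∎

### A.7 Proof of Theorem 4.2

We encode $H=\lceil\log_2n\rceil$ iterations of the doubling map of a circle in an imitation game. For imitation games in general, see McLennan and Tourky (2010).

*Step 1: the doubling map.* Let $\mathbb T=\mathbb R/8\mathbb Z$, with distance $|\cdot|_{\mathbb T}$. Let $\psi:\mathbb T\to\partial[-1,1]^2$ be the arclength parametrization with $\psi(u)=(1,u)$ for $|u|\le1$. It is 1-Lipschitz, and $|u-u'|_{\mathbb T}\le2\|\psi(u)-\psi(u')\|_\infty$. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, define
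$$T(p,q)=\big(\operatorname{clip}(2|p|-2|q|),\ \operatorname{clip}(|p+q|-|p-q|)\big).$$
Then $T(\psi(u))=\psi(2u)$. This is a direct check for $u\in[0,2]$, and it extends to all $u$ because $T(-q,p)=-T(p,q)$. The absolute values of the two unclipped entries sum to $2\max(|p|,|q|)$, so
$$\min(1,\|P\|_\infty)\le\|T(P)\|_\infty\le1.\tag{11}$$

*Step 2: a network.* Consider systems of units
$$z_i=(\phi_i)_+,\qquad\phi_i=\mu_i-\sum_{1\le j<i}w_{ij}z_j,\qquad w_{ij}\ge0 .$$
Absolute values and clipping are affine combinations of positive parts. A positive coefficient on a unit $z_j\le K'$ can be replaced by a negative coefficient on an extra unit $(K'-z_j)_+$. So a block of constant size maps $P+(2,2)$ to $T(P)+(2,2)$ for all $P\in[-2,2]^2$.

Concatenate $H$ blocks, starting from $P_0=(1,\theta)$. For each $h\le H$, two units store $P_h+(2,2)$. For every such unit $z_j$, add the *probe* units $(l/4-z_j)_+$ for $l=0,\dots,16$. The network has $M\asymp H$ units, and $|\mu_i|,w_{ij}\le K$ for an absolute constant $K\ge1$. Only one bias depends on the parameter, say $\mu_1=2+\theta$.

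*Step 3: the game.* The agents act once, choosing $i,j\in\{0,\dots,M\}$ respectively. Agent 2 receives $1\{i=j\}$. Let $\lambda=1/(4KM)$, and set $w_{ij}=0$ where it is undefined. Agent 1 has expected discounted reward 0 if $i=0$, and otherwise
$$-\frac\gamma{K+2}\big(1\{i=j\}+w_{ij}-\lambda\mu_i\big).$$
The term in $\theta$ is realized by tossing the coin after $i=1$ and paying $\pm\lambda/(K+2)$ in the next state. With an absorbing state, the game has four states.

Let mixed actions $(x,y)$ have gap $G$ under $\theta$. Put $z=y/\lambda$, compute $\phi_i$ from $z$, and set $g_0=0$ and $g_i=z_i-\phi_i$ for $i\ge1$. Action $i$ earns agent 1 the amount $-\gamma\lambda g_i/(K+2)$. Let $I=\{i:x_i\ge1/(2M+2)\}$. Since $\max_ix_i\ge1/(M+1)$, the two agents' regrets give, with $\zeta=CM^2G$,
$$g_i\le\min_jg_j+\zeta\quad(i\in I),\qquad z_i\le\zeta\quad(i\notin I).$$

Suppose $\zeta\le1$. Since $\min_jg_j\le0$ and $\phi_i\le K$, we have $z_i\le K+1$ for all $i\ge1$. So $y_0\ge1/2$, which forces $0\in I$ and $\min_jg_j\ge-\zeta$. Consequently, for $i\ge1$,
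$$|z_i-(\phi_i)_+|\le2\zeta,\qquad\phi_i\ge-\zeta\ \text{ if }i\in I,\qquad\phi_i\le2\zeta\ \text{ if }i\notin I.\tag{12}$$

*Step 4: decoding.* Call $(x,y)$ *accurate* if $G\le c_1M^{-3}$, for a sufficiently small constant $c_1$. For such a pair, read $P_h$ from the storing units of $z$. By (12),
$$\|P_0-\psi(\theta)\|_\infty\le2\zeta,\qquad\|P_{h+1}-T(P_h)\|_\infty\le C\zeta.$$
By (11), every $\|P_h\|_\infty$ is within $CH\zeta$ of 1.

Define $u_h$ by $\psi(u_h)=P_h/\|P_h\|_\infty$. Then $u_{h+1}=2u_h+e_h$ in $\mathbb T$, with real numbers $|e_h|\le CH\zeta$. The point $\tilde u=u_0+\sum_{h<H}2^{-h-1}e_h$ depends only on $y$ and satisfies
$$|\tilde u-\theta|_{\mathbb T}\le CM^3G,\qquad\|\psi(2^h\tilde u)-P_h\|_\infty\le CM^3G\quad(h\le H).\tag{13}$$
Choose $c_1$ so that $\zeta$ and these errors are at most $0.01$.

Suppose two accurate pairs, possibly for different parameters, share $x$. Then they share $I$. Applying (12) to the probes gives $\|P_h-P_h'\|_\infty\le0.28$, since otherwise some probe would lie both in $I$ and outside it. By (13), $|2^h(\tilde u-\tilde u')|_{\mathbb T}\le1$ for all $h\le H$. Doubling multiplies any distance of at most 1 by exactly two. Hence
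$$|\tilde u-\tilde u'|_{\mathbb T}\le2^{-H}\le1/n.\tag{14}$$
This also holds, trivially, if the pairs share $y$.

*Step 5: a sequence of estimates.* Let $L=\mathbb E\,G_{\theta_0}(\hat\pi)+n^{-1/2}$. By (1) and (2), $\mathbb E\,G_{\hat\theta_1}(\hat\pi)\le CL$.

Take $\lfloor\sqrt n\rfloor$ consecutive disjoint intervals of length $n^{-1/2}$ in $[-1/2,1/2]$. Each has probability at least $cn^{-1/2}$ under the law of $\hat\theta_1$. Draw $Z^j$ independently from this law conditioned on the $j$th interval, and assign the draws alternately to the two agents. Let $G_j$ be the gap of the profile produced from $Z^j$ and $Z^{j+1}$, evaluated at the estimate of agent 1.

These pairs lie in disjoint rectangles, so Lemma A.1(iii) gives $\mathbb E\sum_jG_j\le C\sqrt nL$. Fix a realization, including the seed, for which $\sum_jG_j\le C\sqrt nL$.

Let $k=\lfloor c_2/(M^3L)\rfloor$ for a small constant $c_2$, so that $k\le c_2\sqrt n$. If $k<9$, then $L\ge cM^{-3}$ and the theorem follows. Otherwise some block of $k$ consecutive profiles has total gap at most $CkL$. For small $c_2$, all profiles in this block are accurate.

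The first and last thirds of the block each contain a profile with gap at most $CL$. The parameters at which these two gaps are evaluated differ by at least $k/(9\sqrt n)$. Apply (13) to these two profiles and (14) to each step between them. This gives
$$\frac k{9\sqrt n}\le CM^3L+\frac kn .$$
Thus $L^2\ge cM^{-6}n^{-1/2}$. Since $M=O(\log n)$ and the term $n^{-1/2}$ in $L$ is of smaller order, the theorem follows. ∎
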